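# A SHORT PROOF OF HOLMES'S THEOREM ON METRIC PROJECTIONS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $K$ be a closed convex body in a real Hilbert space, with boundary of class $C^{p+1}$ near a point $y$. Holmes proved that, near the open normal ray at $y$, the metric projection on $K$ is of class $C^p$ and the distance to $K$ is of class $C^{p+1}$. A proof is given in which no second derivative is computed or estimated. It rests on the observation that the product of the distance and the projection is a locally Lipschitz map with an explicit $C^p$ inverse.

**Introduction.** Let $K$ be a closed convex set with nonempty interior in a real Hilbert space $X$. Write $P(x)$ for the point of $K$ nearest to $x$, and $d(x)=\|x-P(x)\|$. Holmes [6, Theorem 2] showed that if $\partial K$ is of class $C^{p+1}$ near $y$, then $P$ is of class $C^p$ and $d$ is of class $C^{p+1}$ near the open normal ray at $y$. Fitzpatrick and Phelps [4] obtained a converse under an invertibility condition on $DP$. Noll [9] studied weaker kinds of differentiability, and Correa, Salas and Thibault [1] treated nonconvex bodies. Our purpose is to simplify the proof of the original theorem.

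The proofs known to us compute the derivative of an auxiliary map and use curvature to show that it is invertible. Holmes starts from the differentiability of $d$ and argues by induction on $p$. He inverts his operator first on the tangent space, using the positivity of a Hessian, and then on $X$. A shorter route is the Lagrange multiplier method of sensitivity analysis (cf. Fiacco [3]). It avoids the induction, but still needs the Hessian, its positivity, the inversion of a coercive operator, and the elimination of the multiplier. For submanifolds of $\mathbb R^n$, Leobacher and Steinicke [8, Lemmas 4–6] show that the normal map is a homeomorphism and then exclude centers of curvature. The tubular neighborhood argument ([5], [11, Proposition 3.2]) needs no curvature, but reaches only points close to the boundary.

The present proof removes this computation. Put the origin in the interior of $K$, and let $n(v)$ be the outer unit normal at a boundary point $v$ near $y$. The map $H(x)=d(x)P(x)$ carries normal rays to rays from the origin:

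$$H\big(v+t\,n(v)\big)=tv\qquad(t>0).$$

Its inverse can be written down in terms of the gauge of $K$, and is visibly of class $C^p$. The map $H$ itself is locally Lipschitz, because $d$ and $P$ are nonexpansive. A locally Lipschitz inverse of a $C^p$ map is of class $C^p$, and the theorem follows.

This last principle was published for Banach spaces by Lawson [7]. It takes only a few lines and is proved below. That normal coordinates are bi-Lipschitz goes back, in $\mathbb R^n$, to Federer [2, Theorem 4.8]. A related idea is Rockafellar's transfer of differentiability between the graph of a monotone operator and its nonexpansive resolvent [10]. Our contribution is the use of the map $dP$ and the resulting proof.

Section 1 recalls elementary facts about projections and gauges. Section 2 is needed only if smoothness of $\partial K$ is defined by a parametrization rather than by the gauge. The theorem is proved in § 3, and § 4 recovers Holmes's formula for $DP$. No result of [6] is used.

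**1. Preliminaries.** Throughout, $K$ is a *closed convex body* in $X$, that is, a closed convex set with nonempty interior. It need not be bounded. Derivatives are Fréchet derivatives. We translate $K$ so that $0$ is an interior point, and let

$$\rho(z)=\inf\{t>0: z\in tK\}$$

be its gauge. This function is continuous, convex and positively homogeneous, with $K=\{\rho\le1\}$ and $\partial K=\{\rho=1\}$.

We use the textbook facts that $P$ and $d$ are nonexpansive, that $P$ maps $X\setminus K$ into $\partial K$, and that for $v\in K$

$$P(x)=v\iff\langle x-v,\,u-v\rangle\le0\quad\text{for all }u\in K. \tag{1.1}$$

Wherever $\nabla\rho$ exists and is nonzero, put $n=\nabla\rho/\|\nabla\rho\|$. The following description of the normal ray is also standard.

**Lemma 1.** *If $\rho$ is differentiable at $v\in\partial K$, then $\nabla\rho(v)\ne0$ and*

$$P^{-1}(v)=\{v+t\,n(v):t\ge0\}.$$

**Proof.** Let $g=\nabla\rho(v)$. By convexity, $\langle g,u-v\rangle\le\rho(u)-1\le0$ for $u\in K$. Taking $u=0$ shows that $g\ne0$, and (1.1) shows that the ray projects to $v$.

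Conversely, let $P(x)=v$. If $\langle g,h\rangle<0$, then $v+sh\in K$ for small $s>0$, so $\langle x-v,h\rangle\le0$ by (1.1). By continuity this holds whenever $\langle g,h\rangle\le0$. Hence $x-v$ is a nonnegative multiple of $g$. q.e.d.

**2. The hypothesis on the boundary.** As in [6], we say that $\partial K$ is *of class $C^k$ near* $y\in\partial K$ if $\rho$ is of class $C^k$ on a neighborhood of $y$. Holmes also considers an intrinsic definition, in which $\partial K$ is locally a parametrized $C^k$ hypersurface. The next result (cf. [6, Theorem 1(b)]) shows that § 3 covers that definition too, whichever interior point is taken as origin.

**Theorem 1.** *Let $k\ge1$, and let $r$ be a $C^k$ map from a neighborhood of $0$ in a Hilbert space $Z$ into $X$, with values in $\partial K$ and $r(0)=y$. Suppose that $Dr(0)$ is injective and that its range is a closed hyperplane. Then $\rho$ is of class $C^k$ near $y$.*

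**Proof.** Let $\phi\ne0$ be a continuous linear functional attaining its maximum over $K$ at $y$. Then $\phi(y)>0$ because $0$ is interior to $K$, and $\phi\circ Dr(0)=0$ because $\phi\circ r$ is maximal at $0$. So $y$ is not in the range of $Dr(0)$.

The derivative of $\Phi(\zeta,t)=t\,r(\zeta)$ at $(0,1)$ is $(\zeta,t)\mapsto Dr(0)\zeta+ty$, which is therefore an isomorphism of $Z\times\mathbb R$ onto $X$. Thus $\Phi$ has a local $C^k$ inverse near $y$. Since $\rho(\Phi(\zeta,t))=t$ for $t>0$, the second component of this inverse is $\rho$. q.e.d.

**3. Smoothness of the projection and the distance.** We now state and prove Holmes's theorem.

**Theorem 2.** *Let $K$ be a closed convex body in a real Hilbert space, with $0$ in its interior, and let $p\ge1$. Suppose that $\rho$ is of class $C^{p+1}$ on an open neighborhood $V$ of $y\in\partial K$. Then*

$$W=\{x\notin K:P(x)\in V\}$$

*is an open set containing the open normal ray $\{y+t\,n(y):t>0\}$. On $W$, the map $P$ is of class $C^p$ and the function $d$ is of class $C^{p+1}$.*

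**Remark.** The conclusion for $p=0$ holds on all of $X\setminus K$, with no assumption on the boundary. Indeed, let $x\notin K$ and $e=(x-P(x))/d(x)$. By (1.1),

$$\langle e,u-P(x)\rangle\le d(u)\le\|u-P(x)\|\qquad(u\in X).$$

At $u=x$ the two bounds agree and both have gradient $e$. So $\nabla d(x)=e$, which is continuous in $x$. This well-known fact is not needed below.

**Proof of Theorem 2.** Put $U=\{z:\rho(z)>0,\ z/\rho(z)\in V\}$. The sets $U$ and $W$ are open, since $\rho$ and $P$ are continuous. By homogeneity and Lemma 1 respectively,

$$U=\{tv:\ v\in V\cap\partial K,\ t>0\},\qquad W=\{v+t\,n(v):\ v\in V\cap\partial K,\ t>0\}.$$

In particular $W$ contains the open normal ray at $y$. Homogeneity also shows that $\rho$ is of class $C^{p+1}$ on $U$, with $\nabla\rho(tv)=\nabla\rho(v)\ne0$. Define

$$G(z)=\frac{z}{\rho(z)}+\rho(z)\,n(z)\quad(z\in U),\qquad H(x)=d(x)P(x)\quad(x\in W).$$

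Then $G$ is of class $C^p$, and $H$ is locally Lipschitz, being a product of Lipschitz maps. For $v\in V\cap\partial K$ and $t>0$ we have, using Lemma 1,

$$G(tv)=v+t\,n(v),\qquad H\big(v+t\,n(v)\big)=tv.$$

So $G:U\to W$ and $H:W\to U$ are mutually inverse, and the following lemma applies.

**Lemma 2** (cf. [7]). *Let $G:U\to W$ be a $C^p$ bijection $(p\ge1)$ between open subsets of $X$. If $H=G^{-1}$ is locally Lipschitz, then $H$ is of class $C^p$.*

**Proof.** Fix $x=G(z)$, put $A=DG(z)$, and let $L$ be a Lipschitz constant for $H$ near $x$. In the relation $x+k=G(z+h)$, either increment may be prescribed, provided it is small, and then

$$\|h\|\le L\|k\|,\qquad k=Ah+o(\|h\|).$$

Let $e\in X$ and $s\downarrow0$. Prescribing $h=se$ gives $\|e\|\le L\|Ae\|$, so $A$ is injective with closed range. Prescribing $k=se$ gives $e=A(h/s)+o(1)$, so the range is dense. Hence $A$ is an automorphism of $X$. By the inverse function theorem, $H$ is of class $C^p$ near $x$. q.e.d.

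Thus $H$ is of class $C^p$ on $W$, and so are

$$d=\rho\circ H\qquad\text{and}\qquad P=H/d.$$

Finally, for $x\in W$ the function $u\mapsto\|u-P(x)\|-d(u)$ is nonnegative and vanishes at $x$. Its gradient there is zero, that is,

$$\nabla d(x)=\frac{x-P(x)}{d(x)}. \tag{3.1}$$

The right side is of class $C^p$, so $d$ is of class $C^{p+1}$. This proves Theorem 2.

**4. The differential of the projection.** Holmes's argument also yields a formula for $DP$ [6, (4.1)]. Here that formula, including the invertibility of the operator in it, follows from Theorem 2 by the chain rule.

Fix $x\in W$, and put $v=P(x)$ and $t=d(x)$. Let $Q$ be the orthogonal projection on the tangent space $M=n(v)^\perp$, and let

$$N=Dn(v)=\|\nabla\rho(v)\|^{-1}\,Q\circ\nabla^2\rho(v).$$

**Theorem 3.** *Under the hypotheses of Theorem 2, the operator $I+tN$ restricts to an automorphism of $M$, and*

$$DP(x)=\big((I+tN)|_M\big)^{-1}\circ Q.$$

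**Proof.** Let $B=DP(x)$. Since $\rho\circ P=1$ on $W$, the range of $B$ lies in $M$, as does that of $N$. By Lemma 1,

$$P(u)+d(u)\,n(P(u))=u\quad(u\in W),\qquad P\Big(\frac z{\rho(z)}+t\,n(z)\Big)=\frac z{\rho(z)}\quad(z\in U).$$

Differentiate the first identity at $x$. Since $\nabla d(x)=n(v)$ by (3.1), we get $(I+tN)B=Q$. Differentiating the second at $v$ in a direction $m\in M$ gives $B(I+tN)m=m$. So $B|_M$ and $(I+tN)|_M$ are mutually inverse, and the formula follows from $(I+tN)B=Q$. q.e.d.
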